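\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Two-Sided Posterior Variance Bounds for Gaussian Processes\\ with Arbitrary Training Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for learning with Gaussian processes depend on how the posterior variance responds to the training inputs. Known local bounds count the samples near a test point or require them to be well spread, and they can miss the true variance by an unbounded factor. We derive a bound from local moments of the inputs and prove a matching lower bound. For Mat\'ern kernels of any smoothness and in any dimension, the two differ by a constant that is independent of the number and location of the inputs, the test point and the noise level. The bound can be evaluated, or updated with a new sample, in logarithmic time. We also determine the order of the expected variance under every input distribution and, for non-integer smoothness, express the order of the average learning curve through the probabilities of balls.
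\end{abstract}

\section{Introduction}

Gaussian process (GP) regression reports its uncertainty through the posterior variance \cite{RW}. In safe exploration and learning-based control, this variance decides which actions can be certified. The inputs in such applications are rarely well spread: they repeat, form clusters and follow trajectories. A useful analysis must therefore apply to arbitrary data sets.

Lederer, Umlauft and Hirche \cite{LUH} gave such an analysis. Their main theorem bounds the variance by means of the number of samples in a ball around the test point. For kernels with differentiable sample paths, this number omits essential information. Samples on opposite sides of the test point cancel each other's bias, and two samples close to each other measure a derivative. These effects can occur at many scales in the same data set.

Our main result, Theorem~\ref{thm:main}, accounts for all of them. It replaces the sample count by small information matrices, which are passed from fine to coarse scales. For Mat\'ern-type kernels, the resulting quantity bounds the posterior variance from above \emph{and} below, up to constants, for every data set and every test point. Hence no other bound can improve on it by more than a constant factor on any instance. To our knowledge, no such local characterization was available in general dimension and smoothness. We also find the optimal form of the counting bound under the hypotheses of \cite{LUH}, and we treat random inputs and average learning curves without assumptions on the input distribution.

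Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} states the results, and Section~\ref{sec:eval} compares them with existing bounds on examples. All proofs are in the appendices.

\section{Related Work}\label{sec:related}

\subsection{Gaussian Process Regression}

Let $f$ be a centered GP on $\mathbb X\subset\R^d$ with kernel $k$. It is observed at $\x^{(1)},\dots,\x^{(N)}\in\mathbb X$, repetitions allowed, under independent Gaussian noise of variance $\sigma_n^2>0$.\footnote{The closed Euclidean ball of radius $\rho$ around $\x$ is $B_\rho(\x)$. Multi-indices are denoted by $\alpha$. We write $a\asymp b$ if $ca\le b\le Ca$ for positive constants $c,C$, whose values may change between occurrences. For kernels, $k\preceq k'$ means that $k'-k$ is positive semidefinite.} The posterior variance is the error of the best linear predictor,
\begin{equation}\label{eq:blp}
\sigma_N^2(\x)=\min_{\bm w\in\R^N}\Big\{\operatorname{Var}\Big(f(\x)-\sum_i w_if(\x^{(i)})\Big)+\sigma_n^2\|\bm w\|^2\Big\}.
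\end{equation}
We encode the inputs and the noise level in the measure
\begin{equation}\label{eq:mu}
\mu=\sigma_n^{-2}\sum_{i=1}^N\delta_{\x^{(i)}}.
\end{equation}

For $\nu>0$, put $s=\nu+d/2$. Let $k_\nu$ be the reproducing kernel of the Sobolev space $H^s(\R^d)$ with norm
\[
\|f\|_s^2=(2\pi)^{-d}\int(1+\|\bm\omega\|^2)^s|\hat f(\bm\omega)|^2\dd\bm\omega .
\]
We say that $k$ has \emph{smoothness $\nu$} if there are $c_k,C_k>0$ with
\begin{equation}\label{eq:kernel}
c_kk_\nu\preceq k\preceq C_kk_\nu\quad\text{on }\mathbb X.
\end{equation}
Every Mat\'ern kernel with parameter $\nu$ has this property, whatever its length scales. Neither stationarity of $k$ nor regularity of $\mathbb X$ is required. If $\mathbb X$ is bounded, every infinitely differentiable kernel on $\R^d$ satisfies the right inequality for all $\nu$, because multiplication by a smooth cutoff maps its reproducing kernel Hilbert space boundedly into $H^s$.

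\subsection{Posterior Variance Bounds and Average Learning Curve Bounds}

Suppose that $k$ is $L_k$-Lipschitz in each argument. Let $\kappa=k(\x,\x)$ and $\rho\le\kappa/L_k$, and let $B_\rho(\x)$ contain $n\ge1$ inputs. Theorem~3.1 of \cite{LUH} gives\footnote{This is the expression obtained in the proof in \cite{LUH}. The statement there has an additional factor $\kappa$ in the term $L_k^2\rho^2$. The two agree for $\kappa=1$.}
\begin{equation}\label{eq:old}
\sigma_N^2(\x)\le\kappa-\frac{(\kappa-L_k\rho)^2}{\kappa+2L_k\rho+\sigma_n^2/n}.
\end{equation}
The follow-up \cite{LUH2} lets the center of the ball differ from $\x$. For isotropic, decreasing, nonnegative kernels one also has \cite{SJ,LUH}
\begin{equation}\label{eq:iso}
\sigma_N^2(\x)\le k(0)-\frac{k^2(\rho)}{k(0)+\sigma_n^2/n}.
\end{equation}
For a Mat\'ern kernel with $\nu>1$, these bounds are at least of order $\rho$ and $\rho^2$, respectively, however large $\nu$ is.

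When the inputs and the test point are drawn independently from a distribution $\Pi$, the average learning curve is $e(N)=\sigma_n^2+E[\sigma_N^2(\x)]$. It has been bounded through nearby samples \cite{WV,LUH} and through the eigenvalues of the kernel with respect to $\Pi$ \cite{OV,JBM}. The first approach inherits the saturation just described. The second requires knowledge of the eigenvalues for the distribution at hand.

\subsection{Literature Review}

Scattered data approximation exploits higher smoothness by polynomial reproduction \cite{WS,Wen}, and bump functions give lower bounds \cite{Kar}. The two approaches give matching worst-case rates for quasi-uniform inputs, but they need not match for other designs. Pauwels, Bach and Vert \cite{PBV} interpret the population version of the variance through a regularized Christoffel function, and find its exact asymptotics where the input density is continuous and positive. We use their variational formulation. Related work approximates ridge leverage scores from the input density \cite{CY}, or for arbitrary data by random sampling, at a cost that grows with the effective dimension \cite{MM}. The worst case of the effective dimension over all designs is studied in \cite{JAT}.

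Algebraically, our construction is a two-pass filter of the kind used for multiscale tree models \cite{CWB}. The issue here is to compare such a filter with the exact GP, uniformly in the data. Sparse Cholesky methods \cite{SSO} reach arbitrary accuracy in near-linear time, but their guarantees depend on the homogeneity of the point set.

The closest methods come from Sobolev extension theory. Fefferman, Israel and Luli \cite{FIL} characterize traces of Sobolev functions of integer order on finite sets when the integrability exponent $p$ exceeds $d$. This includes the Hilbert case only for $d=1$. Recently, Yang, Yuan and Zhao \cite{YYZ} treated second derivatives in the plane for $1<p<2$. They weight differences of local polynomials by B-spline refinement coefficients, a device that is also central to our proof. They select affine polynomials by a planar case analysis and leave higher dimensions and orders open \cite[Remark~1.7]{YYZ}. In our quadratic setting, we eliminate the local polynomials exactly by Schur complements. This needs no geometric case analysis and covers every dimension, every real order $s>d/2$ and noisy observations. We make no claim about $p\ne2$.

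\section{Posterior Variance of Gaussian Processes}\label{sec:main}

Section~\ref{sec:bound} treats fixed data sets, Section~\ref{sec:random} random inputs, and Section~\ref{sec:curve} average learning curves. Unless stated otherwise, constants depend only on $d,\nu,c_k,C_k$. Whenever \eqref{eq:kernel} is assumed, the upper bounds use only its right inequality and the lower bounds only its left inequality.

\subsection{Posterior Variance Bound and Its Optimality}\label{sec:bound}

We first settle what follows from the hypotheses of \eqref{eq:old} alone.

\begin{proposition}\label{prop:lip}
Under the hypotheses of \eqref{eq:old},
\[
\sigma_N^2(\x)\le\kappa-\frac{(\kappa-L_k\rho)^2}{\kappa+\sigma_n^2/n}.
\]
For all admissible $\kappa,L_k,\rho,n,\sigma_n$, equality holds for some kernel and data set on $\R$.
\end{proposition}

Any further improvement must use more information. We use the moments of the inputs in overlapping cubes of all dyadic sizes.

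\paragraph{Cubes.}
Let $m=\lfloor s\rfloor$ and $q=m+2$. Let $b$ be the cardinal B-spline of order $q$, the convolution of $q$ copies of the indicator of $[0,1]$. For $j\ge0$, the family $\Q_j$ consists of the following open cubes, with associated weights:
\[
Q=2^{-j}\big(\z+(0,q)^d\big),\qquad \phi_Q(\y)=\prod_{i=1}^db(2^jy_i-z_i),\qquad \z\in\mathbb Z^d.
\]
The function $\phi_Q$ is positive exactly on $Q$, and $\sum_{Q\in\Q_j}\phi_Q=1$. For $R\in\Q_j$ with index $\z$ and $Q\in\Q_{j+1}$ with index $\z'$, set
\[
a_{RQ}=\prod_{i=1}^d2^{1-q}\binom{q}{z_i'-2z_i},
\]
where binomial coefficients outside their usual range are zero. The refinement equation $b(t)=2^{1-q}\sum_l\binom ql b(2t-l)$ and the binomial theorem give
\begin{equation}\label{eq:refine}
\phi_R=\sum_Qa_{RQ}\phi_Q,\qquad\sum_Ra_{RQ}=1,\qquad\sum_Qa_{RQ}=2^d.
\end{equation}
If $a_{RQ}>0$, then $Q\subset R$, and we call $R$ a parent of $Q$ and $Q$ a child of $R$.

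\paragraph{Information in a cube.}
Let $\mathcal P$ be the space of polynomials of degree at most $m$. Its dimension is $D=\binom{m+d}{d}$. For $P=\sum_\alpha c_\alpha(\cdot-\y)^\alpha$, define
\[
|P|_{j,\y}^2=\bm c^T\bm G_j^{-1}\bm c,\qquad
\bm G_j=\operatorname{diag}\big(4^{j(|\alpha|-\nu)}\big)_{|\alpha|\le m}.
\]
For $Q\in\Q_j$, we write $|P|_Q$ for this norm with $\y$ the center of $Q$.

Let $\mu$ be any finite measure, and fix an integer $J\ge0$ with
\begin{equation}\label{eq:J}
4^{\nu J}\ge\mu(\R^d).
\end{equation}
Proceeding from level $J$ to level $0$, define quadratic forms on $\mathcal P$ by
\begin{align}
M_Q(P)&=\int\phi_QP^2\dd\mu &&(Q\in\Q_J),\label{eq:leaf}\\
S_Q(P)&=\min_{P'\in\mathcal P}\big\{|P'-P|_Q^2+M_Q(P')\big\}&&(Q\in\Q_j,\ j\le J),\label{eq:S}\\
M_R(P)&=\sum_Qa_{RQ}S_Q(P)&&(R\in\Q_j,\ j<J).\label{eq:M}
\end{align}
In the monomial basis at the center of $Q\in\Q_j$, step \eqref{eq:S} is the $D\times D$ matrix formula
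\[
\bm S_Q=\bm M_Q(\bm I+\bm G_j\bm M_Q)^{-1}.
\]
It discounts the information about a polynomial trend by the fluctuation of the GP at scale $2^{-j}$. These forms do not depend on the test point.

\paragraph{Information about a test point.}
Call a cube \emph{near} if it contains $\x$, and \emph{far} otherwise. Put
\begin{equation}\label{eq:W}
W_j=\sum_{\substack{R\in\Q_j\\ \text{near}}}\ \sum_{\substack{Q\in\Q_{j+1}\\ \text{far}}}a_{RQ}S_Q\quad(j<J),\qquad
W_J=\sum_{\substack{Q\in\Q_J\\ \text{near}}}M_Q .
\end{equation}
The form $W_j$ involves only inputs within distance $q\sqrt d\,2^{-j}$ of $\x$. Let $\bm W_j$ be its matrix in the basis $(\cdot-\x)^\alpha$. Starting from $\bm\Sigma_{-1}=\bm 0$, set
\begin{equation}\label{eq:filter}
\bm\Sigma_j=\big((\bm\Sigma_{j-1}+\bm G_j)^{-1}+\bm W_j\big)^{-1}\quad(0\le j\le J),\qquad
\hat\sigma_\mu^2(\x)=[\bm\Sigma_J]_{00},
\end{equation}
where the index $0$ refers to the constant monomial.

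\begin{theorem}\label{thm:main}
Let $d\ge1$ and $\nu>0$, and let $k$ have smoothness $\nu$. There are $c,C>0$, depending only on $d,\nu,c_k,C_k$, such that
\[
c\,\hat\sigma_\mu^2(\x)\le\sigma_N^2(\x)\le C\,\hat\sigma_\mu^2(\x)
\]
for every $N$, all inputs $\x^{(1)},\dots,\x^{(N)}\in\mathbb X$, every $\sigma_n>0$ and every $\x\in\mathbb X$. Here $\mu$ is given by \eqref{eq:mu}, and $J\ge0$ is any integer with $4^{\nu J}\ge N/\sigma_n^2$.
\end{theorem}

The essential point is that the constants do not depend on $J$. Losing a fixed factor at each level would cost a power of $N/\sigma_n^2$. The proof avoids this loss because the weights $a_{RQ}$ sum to one over the parents, so that the estimates in both directions telescope with factor one.

\begin{remark}\label{rem:cost}
Fix $d$, $\nu$ and a bounded $\mathbb X$, and choose the smallest $J$ admissible for $N$ samples. Only cubes that contain an input have nonzero forms. A new input changes the forms of at most $q^d$ cubes per level, and each cube has $(q+1)^d$ children. Evaluating \eqref{eq:W} likewise needs a bounded number of matrices per level. Thus each insertion and each evaluation of $\hat\sigma_\mu^2(\x)$ takes $\mathcal O(\log(2+N/\sigma_n^2))$ arithmetic operations, wherever the inputs lie.
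\end{remark}

For non-integer smoothness, which includes the usual choices $\nu=\frac12,\frac32,\frac52$, a single matrix inversion can replace \eqref{eq:filter}.

\begin{corollary}\label{cor:matrix}
In Theorem~\ref{thm:main}, suppose that $\nu\notin\mathbb N$. Let $\bm W(\x)$ be the block of $\sum_{j=0}^J\bm W_j$ indexed by $|\alpha|<\nu$. Then
\[
\sigma_N^2(\x)\asymp\big[(\bm I+\bm W(\x))^{-1}\big]_{00}.
\]
\end{corollary}

For $\nu<1$, the matrix $\bm W(\x)$ is a scalar, and counting samples is enough. To make this precise, define the critical radius
\begin{equation}\label{eq:radius}
\rho_\mu(\x)=\sup\big\{\rho\in(0,1]:\ \rho^{2\nu}\mu(B_\rho(\x))\le1\big\}.
\end{equation}

\begin{proposition}\label{prop:radius}
If $k$ has smoothness $\nu$, then $\sigma_N^2(\x)\ge c\rho_\mu(\x)^{2\nu}$. If $\nu<1$, then also $\sigma_N^2(\x)\le C\rho_\mu(\x)^{2\nu}$.
\end{proposition}

In particular, \eqref{eq:old} with the best radius has the correct order for the Mat\'ern kernel with $\nu=\frac12$, in agreement with the experiments of \cite{LUH}. Section~\ref{sec:eval} shows that this fails for $\nu=\frac32$.

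\subsection{Probability Distributions and Asymptotic Convergence}\label{sec:random}

For random inputs, the same recursion can be applied to the sampling distribution. The passage from samples to their distribution is an elementary comparison in the spirit of \cite{OV,MR}.

\begin{theorem}\label{thm:random}
Let $k$ have smoothness $\nu$, and let the inputs be drawn independently from any distribution $\Pi$ on $\mathbb X$. Put $\bar\mu=N\Pi/\sigma_n^2$. Then, for all $N$ and $\x\in\mathbb X$,
\[
c\,\hat\sigma_{\bar\mu}^2(\x)\le E[\sigma_N^2(\x)]\le C(1+\sigma_n^{-2})\,\hat\sigma_{\bar\mu}^2(\x).
\]
\end{theorem}

No density is required, and $\x$ may lie inside, on the boundary of, or outside the support of $\Pi$. For the densities considered in \cite{LUH}, the order is a power of $N$.

\begin{proposition}\label{prop:rate}
In Theorem~\ref{thm:random}, suppose that in a neighborhood of $\x$ the distribution $\Pi$ has a density between two positive multiples of $\|\y-\x\|^\beta$, where $\beta>-d$. Then
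\[
E[\sigma_N^2(\x)]\asymp N^{-2\nu/(2\nu+d+\beta)}\qquad(N\to\infty),
\]
with constants that also depend on $\Pi$, $\x$ and $\sigma_n$.
\end{proposition}

This exponent is familiar from minimax regression with degenerate design \cite{Gai}. For $\beta=0$, it agrees with \cite{PBV}.

\subsection{Application to Average Learning Curves}\label{sec:curve}

For $\nu>1$, the critical radius does not determine the variance at an individual point. For non-integer $\nu$, it nevertheless determines the average over the input distribution.

\begin{theorem}\label{thm:curve}
Let $k$ have smoothness $\nu\notin\mathbb N$. For every distribution $\Pi$ on $\mathbb X$ and every $N\ge1$, with $\bar\mu=N\Pi/\sigma_n^2$,
\[
c\int\rho_{\bar\mu}^{2\nu}\dd\Pi\ \le\ e(N)-\sigma_n^2\ \le\ C(1+\sigma_n^{-2})\int\rho_{\bar\mu}^{2\nu}\dd\Pi .
\]
\end{theorem}

The constants do not depend on $\Pi$, and no eigenvalues are needed. For example, suppose that $\Pi(B_\rho(\x))\asymp\rho^\gamma$ uniformly for $\rho\le1$ and $\x$ in the support. At a fixed noise level we obtain $e(N)-\sigma_n^2\asymp N^{-2\nu/(2\nu+\gamma)}$, even if the support is a fractal.

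\section{Analytical Evaluation}\label{sec:eval}

\subsection{Clustered Training Data}

Take $d=1$, the Mat\'ern kernel with $\nu=\frac32$, and the test point $0$. For a small $h>0$, place half of the inputs at $h$ and half at $h+h^2$, and let $\sigma_n^2/N=h^{9/2}$. Appendix~\ref{app:example} shows that $\sigma_N^2(0)\asymp h^{5/2}$. The available bounds have the following orders.

\begin{center}
\begin{tabular}{lcc}
\toprule
Method & Lower bound & Upper bound\\
\midrule
Lipschitz bound \eqref{eq:old} & -- & $h$\\
Isotropic bound \eqref{eq:iso} & -- & $h^2$\\
Linear reproduction with termwise Taylor remainders & -- & $h$\\
Bump function & $h^3$ & --\\
Theorem~\ref{thm:main} & $h^{5/2}$ & $h^{5/2}$\\
\bottomrule
\end{tabular}
\end{center}

The clusters provide a noisy derivative at scale $h^2$, which is then used at scale $h$. Each of the other four bounds is off by a factor that diverges as $h\to0$.

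\subsection{Random Training Data}

The experiments of \cite{LUH} use a uniform density and a density that vanishes linearly at the test point, both with $d=1$. For Mat\'ern kernels with $\nu>1$, the rates compare as follows.

\begin{center}
\begin{tabular}{lccc}
\toprule
Density & Bound \eqref{eq:old} & Bound \eqref{eq:iso} & Exact order (Proposition~\ref{prop:rate})\\
\midrule
Uniform & $N^{-1/2}$ & $N^{-2/3}$ & $N^{-2\nu/(2\nu+1)}$\\
Vanishing & $N^{-1/3}$ & $N^{-1/2}$ & $N^{-\nu/(\nu+1)}$\\
\bottomrule
\end{tabular}
\end{center}

For the squared exponential, polynomial and neural network kernels, our upper bound holds for every $\nu$. It gives $\mathcal O(N^{-1+\epsilon})$ for every $\epsilon>0$ under both densities.

\section{Conclusion}

For Mat\'ern-type kernels, a recursion on local moments determines the posterior variance up to a constant factor for every data set, test point and noise level. The same recursion describes the expected variance under arbitrary input distributions. We have not optimized the constants or evaluated them numerically, and the cost in Remark~\ref{rem:cost} grows at least exponentially with $d$. For infinitely smooth kernels we obtain upper bounds only.

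\appendix

\section{Posterior Variance Bound and Its Optimality}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
Let $Y$ be the mean of the $n$ observations in $B_\rho(\x)$, and put $t=\operatorname{Cov}(f(\x),Y)$. Then $t\ge\kappa-L_k\rho\ge0$. Averaging the inequality $k(\x^{(i)},\x^{(l)})\le k(\x^{(i)},\x)+L_k\rho$ over the inputs in the ball gives $\operatorname{Var}Y\le t+L_k\rho+\sigma_n^2/n$. Prediction from $Y$ alone therefore yields
\[
\sigma_N^2(\x)\le\kappa-\frac{t^2}{t+L_k\rho+\sigma_n^2/n}.
\]
The fraction increases with $t\ge0$, so we may substitute $t=\kappa-L_k\rho$. Equality holds for the triangular kernel $k(x,y)=\max\{\kappa-L_k|x-y|,0\}$ when there are $n$ inputs, all at $x+\rho$.
\end{proof}

\subsection{Auxiliary Results}

By \eqref{eq:blp} and \eqref{eq:kernel}, the posterior variance for $k$ lies between $\min\{c_k,1\}$ and $\max\{C_k,1\}$ times that for $k_\nu$. From now on we assume $k=k_\nu$, and $f$ denotes a deterministic function in $H^s$. Such functions are continuous, with $\|f\|_\infty\le C\|\hat f\|_{L^1}\le C\|f\|_s$.

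For a finite measure $\mu$, let $k_{\y}=k(\y,\cdot)$, and define the operator $T_\mu f=\int f(\y)k_{\y}\dd\mu(\y)$ on $H^s$. Put
\[
\mathcal E_\mu(f)=\|f\|_s^2+\int f^2\dd\mu=\langle f,(I+T_\mu)f\rangle_s,\qquad
V_\mu(\x)=\langle k_{\x},(I+T_\mu)^{-1}k_{\x}\rangle_s .
\]
For the measure \eqref{eq:mu}, the Woodbury identity gives $V_\mu=\sigma_N^2$. The Cauchy--Schwarz inequality for the quadratic form $\mathcal E_\mu$ gives
\begin{equation}\label{eq:var}
\frac1{V_\mu(\x)}=\min_{f(\x)=1}\mathcal E_\mu(f),\qquad
V_\mu(\x)=\max_f\big\{2f(\x)-\mathcal E_\mu(f)\big\}.
\end{equation}

The recursion has a similar description:
\begin{equation}\label{eq:chain}
\frac1{\hat\sigma_\mu^2(\x)}=\min\Big\{\sum_{j=0}^J\big(|P_j-P_{j-1}|_{j,\x}^2+W_j(P_j)\big):\ P_j\in\mathcal P,\ P_{-1}=0,\ P_J(\x)=1\Big\}.
\end{equation}
Indeed, for positive definite $\bm A$ and $\bm G$,
\[
\min_{\bm u}\big\{\bm u^T\bm A^{-1}\bm u+(\bm c-\bm u)^T\bm G^{-1}(\bm c-\bm u)\big\}=\bm c^T(\bm A+\bm G)^{-1}\bm c .
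\]
By induction, the minimum of the terms up to index $j$, given the coefficient vector $\bm c$ of $P_j$, is $\bm c^T\bm\Sigma_j^{-1}\bm c$. For $j=J$, minimizing under $c_0=1$ gives $1/[\bm\Sigma_J]_{00}$.

We also use the equivalence of norms on $\mathcal P$. After rescaling, it gives
\begin{equation}\label{eq:norms}
|P|_{j',\y}\asymp|P|_Q\asymp2^{\nu j}\sup_Q|P|,\qquad
\sup_Q|\partial^\alpha P|\le C2^{j(|\alpha|-\nu)}|P|_Q
\end{equation}
whenever $Q\in\Q_j$, $|j-j'|\le1$ and $\operatorname{dist}(\y,Q)\le2q\sqrt d\,2^{-j}$.

The next two lemmas are forms of the classical description of smoothness by splines and local polynomial approximation; see, e.g., \cite{DP}. We prove the versions we need. Neither involves the data.

\begin{lemma}\label{lem:syn}
Let $\Delta_Q\in\mathcal P$ vanish for all but finitely many $Q\in\bigcup_{j\ge0}\Q_j$. Then
\[
\Big\|\sum_Q\phi_Q\Delta_Q\Big\|_s^2\le C\sum_Q|\Delta_Q|_Q^2 .
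\]
\end{lemma}

\begin{proof}
Let $g_j=\sum_{Q\in\Q_j}\phi_Q\Delta_Q$ and $A_j=\sum_{Q\in\Q_j}|\Delta_Q|_Q^2$. Since $q=m+2$, the weak derivatives satisfy $|\partial^\alpha\phi_Q|\le C2^{j|\alpha|}$ for $|\alpha|\le m+1$. Each point lies in at most $q^d$ cubes of $\Q_j$, each of volume $q^d2^{-jd}$. The Leibniz rule and \eqref{eq:norms} thus give
\[
\|\partial^\alpha g_j\|_{L^2}^2\le C4^{j(|\alpha|-s)}A_j\qquad(|\alpha|\le m+1).
\]
By Plancherel's theorem, $\int w_j|\hat g_j|^2\le CA_j$, where $w_j(\bm\omega)=4^{js}(1+4^{-j}\|\bm\omega\|^2)^{m+1}$.

If $2^j\ge\|\bm\omega\|$, we use $w_j^{-1}\le4^{-js}$. Otherwise we use $w_j^{-1}\le4^{j(m+1-s)}\|\bm\omega\|^{-2(m+1)}$. Since $0<s<m+1$, summing the two geometric series gives $\sum_{j\ge0}w_j^{-1}\le C(1+\|\bm\omega\|^2)^{-s}$. By Cauchy--Schwarz,
\[
(1+\|\bm\omega\|^2)^s\Big|\sum_j\hat g_j\Big|^2\le C\sum_jw_j|\hat g_j|^2 .
\]
Integration proves the claim.
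\end{proof}

Let $Q^*$ be the cube concentric with $Q$ with three times its side length. It contains every cube of the same level that meets $Q$. Put $\operatorname{osc}_Q(f)=\min_{P\in\mathcal P}\sup_{Q^*}|f-P|$.

\begin{lemma}\label{lem:osc}
For every $f\in H^s$,
\[
\sum_{j\ge0}4^{\nu j}\sum_{Q\in\Q_j}\operatorname{osc}_Q(f)^2\le C\|f\|_s^2 .
\]
\end{lemma}

\begin{proof}
First let $g\in L^2$ have Fourier support in $\{\|\bm\omega\|\le2^i\}$, and let $l=\max\{i,j\}$. On each cell $U$ of the dyadic grid of side $2^{-l}$, the rescaled Sobolev inequality gives
\[
\sup_U|g|^2\le C2^{ld}\sum_{|\alpha|\le d}4^{-l|\alpha|}\|\partial^\alpha g\|_{L^2(U)}^2 .
\]
Each cell meets a bounded number of cubes $Q^*$ with $Q\in\Q_j$, and $\|\partial^\alpha g\|_{L^2}\le2^{i|\alpha|}\|g\|_{L^2}$. Hence
\begin{equation}\label{eq:sampling}
\sum_{Q\in\Q_j}\sup_{Q^*}|g|^2\le C2^{d\max\{i,j\}}\|g\|_{L^2}^2 .
\end{equation}

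Write $f=\sum_{i\ge0}f_i$, where $\hat f_0$ is the restriction of $\hat f$ to $\|\bm\omega\|\le1$, and $\hat f_i$ for $i\ge1$ is its restriction to $2^{i-1}<\|\bm\omega\|\le2^i$. The series converges uniformly because $\hat f\in L^1$. Consider the seminorm $\epsilon_j(g)=(\sum_{Q\in\Q_j}\operatorname{osc}_Q(g)^2)^{1/2}$.

For $i>j$, taking $P=0$ and using \eqref{eq:sampling} gives $\epsilon_j(f_i)\le C2^{id/2}\|f_i\|_{L^2}$. For $i\le j$, we take a Taylor polynomial and apply \eqref{eq:sampling} to the derivatives of order $m+1$. This gives $\epsilon_j(f_i)\le C2^{(i-j)(m+1)}2^{jd/2}\|f_i\|_{L^2}$. With $\delta=\min\{\nu,m+1-s\}>0$, it follows that
\[
2^{\nu j}\epsilon_j(f)\le C\sum_{i\ge0}2^{-\delta|i-j|}\,2^{is}\|f_i\|_{L^2}.
\]
Young's convolution inequality and $\sum_i4^{is}\|f_i\|_{L^2}^2\le C\|f\|_s^2$ complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We show that
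\begin{equation}\label{eq:general}
V_\mu(\x)\asymp\hat\sigma_\mu^2(\x)
\end{equation}
for every finite measure $\mu$ and every $J$ satisfying \eqref{eq:J}.

A child is contained in each of its parents. Thus all parents of a near cube are near, and all children of a far cube are far. Each level has between $1$ and $q^d$ near cubes.

Call a family $(P_Q)$ of polynomials on levels $0,\dots,J$ \emph{admissible} if, for each $j$, all near cubes of level $j$ carry the same polynomial $P_j$. For such a family, put
\[
F_j=\sum_{Q\in\Q_j\text{ far}}M_Q(P_Q).
\]
Separating near and far parents, and using \eqref{eq:W} and \eqref{eq:M}, gives the identity
\begin{equation}\label{eq:key}
\sum_{Q\in\Q_{j+1}\text{ far}}\ \sum_{R\in\Q_j}a_{RQ}S_Q(P_R)=W_j(P_j)+F_j\qquad(0\le j<J).
\end{equation}

\paragraph{Lower bound on the variance.}
Let $P_0,\dots,P_J$ attain the minimum in \eqref{eq:chain}. We extend them to an admissible family, level by level. Set $\tilde P_Q=0$ on level $0$, and
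\[
\tilde P_Q=\sum_Ra_{RQ}P_R
\]
on later levels. For near $Q\in\Q_j$, set $P_Q=P_j$. For far $Q$, let $P_Q$ be the minimizer in the definition of $S_Q(\tilde P_Q)$. Put $\Delta_Q=P_Q-\tilde P_Q$.

A far cube with $\tilde P_Q=0$ has $P_Q=0$. Hence only finitely many $P_Q$ are nonzero, and $F_0=0$. For near $Q\in\Q_j$, we have $\Delta_Q=P_j-P_{j-1}$.

Each $S_Q$ is convex and $\sum_Ra_{RQ}=1$. Therefore \eqref{eq:key} implies
\[
\sum_{Q\in\Q_{j+1}\text{ far}}|\Delta_Q|_Q^2+F_{j+1}
=\sum_{Q\in\Q_{j+1}\text{ far}}S_Q(\tilde P_Q)\le W_j(P_j)+F_j .
\]
Summing over $j<J$ gives
\[
\sum_{Q\text{ far}}|\Delta_Q|_Q^2+F_J\le\sum_{j<J}W_j(P_j).
\]
We add the contributions of the near cubes, using \eqref{eq:norms} and the definition of $W_J$, and obtain
\begin{equation}\label{eq:energy}
\sum_Q|\Delta_Q|_Q^2+\sum_{Q\in\Q_J}M_Q(P_Q)\le\frac{C}{\hat\sigma_\mu^2(\x)}.
\end{equation}

Now define $f=\sum_{Q\in\Q_J}\phi_QP_Q$. Only near cubes contribute at $\x$, so $f(\x)=P_J(\x)=1$. Jensen's inequality gives $f^2\le\sum_{Q\in\Q_J}\phi_QP_Q^2$, and hence
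\[
\int f^2\dd\mu\le\sum_{Q\in\Q_J}M_Q(P_Q).
\]
By \eqref{eq:refine}, $\sum_{R\in\Q_{j-1}}\phi_RP_R=\sum_{Q\in\Q_j}\phi_Q\tilde P_Q$ for $j\ge1$. Thus $f=\sum_Q\phi_Q\Delta_Q$, where the sum runs over levels $0,\dots,J$. Lemma~\ref{lem:syn} and \eqref{eq:energy} give $\mathcal E_\mu(f)\le C/\hat\sigma_\mu^2(\x)$. By \eqref{eq:var}, $V_\mu(\x)\ge c\,\hat\sigma_\mu^2(\x)$.

\paragraph{Upper bound on the variance.}
Let $f\in H^s$ with $f(\x)=1$. For each far $Q$, let $P_Q$ attain $\operatorname{osc}_Q(f)$. On each level $j$, choose one near cube $Q_j$. Take a polynomial attaining $\operatorname{osc}_{Q_j}(f)$, and add a constant so that the resulting polynomial $P_j$ satisfies $P_j(\x)=1$. Then $|f-P_j|\le2\operatorname{osc}_{Q_j}(f)$ on $Q_j^*$, which contains all near cubes of level $j$. Assign $P_j$ to all these cubes.

This family is admissible. By Lemma~\ref{lem:osc}, the errors $\eta_Q=\sup_Q|f-P_Q|$ satisfy
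\begin{equation}\label{eq:errors}
\sum_{j=0}^J4^{\nu j}\sum_{Q\in\Q_j}\eta_Q^2\le C\|f\|_s^2 .
\end{equation}
If $R$ is a parent of $Q\in\Q_j$, then $Q\subset R$ and \eqref{eq:norms} give $|P_Q-P_R|_Q\le C2^{\nu j}(\eta_Q+\eta_R)$. The two sums in \eqref{eq:refine} and \eqref{eq:errors} now yield
\begin{equation}\label{eq:edges}
\sum_{j=1}^J\sum_{Q\in\Q_j}\sum_{R\in\Q_{j-1}}a_{RQ}|P_Q-P_R|_Q^2\le C\|f\|_s^2 .
\end{equation}
Apply the same estimate to $Q_j$ and one of its parents, and note that $|P_0|_{0,\x}\le C(\|f\|_\infty+\eta_{Q_0})$. With $P_{-1}=0$, this gives
\begin{equation}\label{eq:spine}
\sum_{j=0}^J|P_j-P_{j-1}|_{j,\x}^2\le C\|f\|_s^2 .
\end{equation}

It remains to bound $\sum_jW_j(P_j)$. Since $S_Q\le M_Q$, induction with \eqref{eq:refine} shows that $M_Q(P)\le\int\phi_QP^2\dd\mu$ on every level. Also $|P_Q|\le3\|f\|_\infty$ on $Q$, so every $F_j$ is finite. Taking $P'=P_Q$ in \eqref{eq:S} gives $S_Q(P_R)\le|P_Q-P_R|_Q^2+M_Q(P_Q)$. We insert this into \eqref{eq:key} and use $\sum_Ra_{RQ}=1$:
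\[
W_j(P_j)+F_j\le F_{j+1}+\sum_{Q\in\Q_{j+1}}\sum_{R\in\Q_j}a_{RQ}|P_Q-P_R|_Q^2 .
\]
Summing over $j<J$, adding $W_J(P_J)$, and using $F_0\ge0$ and \eqref{eq:edges}, we find
\[
\sum_{j=0}^JW_j(P_j)\le C\|f\|_s^2+\sum_{Q\in\Q_J}\int\phi_QP_Q^2\dd\mu
\le C\|f\|_s^2+2\int f^2\dd\mu+2\mu(\R^d)\sum_{Q\in\Q_J}\eta_Q^2 .
\]
By \eqref{eq:J} and \eqref{eq:errors}, the last term is at most $C\|f\|_s^2$. Together with \eqref{eq:spine} and \eqref{eq:chain}, this shows $1/\hat\sigma_\mu^2(\x)\le C\mathcal E_\mu(f)$. Minimizing over $f$ gives $V_\mu(\x)\le C\hat\sigma_\mu^2(\x)$. This proves \eqref{eq:general} and the theorem. \qed

\subsection{Simplified Bounds}

\begin{proof}[Proof of Corollary~\ref{cor:matrix}]
The reciprocal of $[(\bm I+\bm W(\x))^{-1}]_{00}$ is
\[
\Lambda=\min\Big\{|P|_{0,\x}^2+\sum_jW_j(P):\ \deg P<\nu,\ P(\x)=1\Big\}.
\]
Taking $P_0=\dots=P_J=P$ in \eqref{eq:chain} gives $1/\hat\sigma_\mu^2(\x)\le\Lambda$.

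For the converse, we first note that $W_j(P)\le C|P|_{j,\x}^2$ for all $P\in\mathcal P$. For $j<J$, this follows from $S_Q(P)\le|P|_Q^2$ and \eqref{eq:norms}. For $j=J$, it follows from \eqref{eq:J} and \eqref{eq:norms}.

Let $(P_j)$ minimize \eqref{eq:chain}. In the monomial basis at $\x$, split $\Delta_i=P_i-P_{i-1}$ into its part $\Delta_i^-$ of degrees below $\nu$ and its part $\Delta_i^+$ of degrees above $\nu$. The polynomial $P=\sum_i\Delta_i^-$ satisfies $P(\x)=1$ and
\[
P_j-P=\sum_{i\le j}\Delta_i^+-\sum_{i>j}\Delta_i^- .
\]
With $\delta=\operatorname{dist}(\nu,\mathbb Z)>0$, the definition of the norms gives
\[
|P_j-P|_{j,\x}\le\sum_i2^{-\delta|i-j|}|\Delta_i|_{i,\x}.
\]
By Young's inequality, $\sum_j|P_j-P|_{j,\x}^2\le C/\hat\sigma_\mu^2(\x)$. Finally, $W_j(P)\le2W_j(P_j)+C|P_j-P|_{j,\x}^2$ and $|P|_{0,\x}\le|P_0|_{0,\x}+|P_0-P|_{0,\x}$. Hence $\Lambda\le C/\hat\sigma_\mu^2(\x)$, and Theorem~\ref{thm:main} applies.
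\end{proof}

For $\nu\notin\mathbb N$, the Sobolev embedding of $H^s$ into the H\"older space $C^\nu$ gives
\begin{equation}\label{eq:holder}
\Big|f(\y)-\sum_{|\alpha|<\nu}\frac{\partial^\alpha f(\z)}{\alpha!}(\y-\z)^\alpha\Big|\le C\|\y-\z\|^\nu\|f\|_s ,
\end{equation}
and the functionals $f\mapsto\partial^\alpha f(\z)$ with $|\alpha|<\nu$ are bounded. Moreover, $\rho\mapsto\mu(B_\rho(\x))$ is right-continuous, so that
\begin{equation}\label{eq:mass}
r=\rho_\mu(\x)<1\quad\Longrightarrow\quad\mu(B_r(\x))\ge r^{-2\nu}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:radius}]
We prove the statement for $V_\mu$ with any finite measure $\mu$. Let $r=\rho_\mu(\x)$. Fix a smooth function $0\le\psi\le1$ supported in $B_{1/2}(\bm0)$ with $\psi(\bm0)=1$. The function $f=\psi((\cdot-\x)/r)$ satisfies $\|f\|_s^2\le Cr^{-2\nu}$ and $\int f^2\dd\mu\le\mu(B_{r/2}(\x))\le(r/2)^{-2\nu}$. The lower bound follows from \eqref{eq:var}.

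Let $\nu<1$. If $r=1$, use $V_\mu(\x)\le k(\x,\x)$. Otherwise, \eqref{eq:holder} gives $f(\x)^2\le2f(\y)^2+Cr^{2\nu}\|f\|_s^2$ for every $f\in H^s$ and $\y\in B_r(\x)$. Averaging over this ball with respect to $\mu$ and using \eqref{eq:mass} gives $f(\x)^2\le Cr^{2\nu}\mathcal E_\mu(f)$.
\end{proof}

\section{Probability Distributions and Asymptotic Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
By \eqref{eq:general}, it suffices to show
\begin{equation}\label{eq:sandwich}
V_{\bar\mu}(\x)\le E[\sigma_N^2(\x)]\le(1+\kappa/\sigma_n^2)V_{\bar\mu}(\x),\qquad\kappa=k_\nu(\bm0,\bm0).
\end{equation}
For each fixed $f$, we have $E[\mathcal E_\mu(f)]=\mathcal E_{\bar\mu}(f)$. The second formula in \eqref{eq:var} therefore gives the left inequality.

For the right inequality, let $g=(I+T_{\bar\mu})^{-1}k_{\x}$, so that $\mathcal E_{\bar\mu}(g)=V_{\bar\mu}(\x)$. Use the weights $w_i=g(\x^{(i)})/\sigma_n^2$ in \eqref{eq:blp}, whose first term equals $\|k_{\x}-\sum_iw_ik_{\x^{(i)}}\|_s^2$. The element inside this norm has mean $k_{\x}-T_{\bar\mu}g=g$, and its random summands are independent. Thus
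\[
E[\sigma_N^2(\x)]\le\|g\|_s^2+\frac{N(\kappa+\sigma_n^2)}{\sigma_n^4}\int g^2\dd\Pi
=\|g\|_s^2+\Big(1+\frac{\kappa}{\sigma_n^2}\Big)\int g^2\dd\bar\mu ,
\]
which proves \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Put $r=N^{-1/(2\nu+d+\beta)}$ and let $N$ be large. For small $\rho$, we have $\bar\mu(B_\rho(\x))\asymp N\rho^{d+\beta}$. Hence $\rho_{\bar\mu}(\x)\asymp r$, and the proof of Proposition~\ref{prop:radius} gives $V_{\bar\mu}(\x)\ge cr^{2\nu}$.

Let $f\in H^s$, and apply Lemma~\ref{lem:osc} to a near cube of the level $j$ with $2^{-j-1}<r\le2^{-j}$. This gives $P\in\mathcal P$ with $|f-P|\le Cr^\nu\|f\|_s$ on $B_r(\x)$. By rescaling and the equivalence of norms on $\mathcal P$,
\[
P(\x)^2\le Cr^{-d-\beta}\int_{B_r(\x)}P(\y)^2\|\y-\x\|^\beta\dd\y\le Cr^{2\nu}\int_{B_r(\x)}P^2\dd\bar\mu .
\]
Since $\bar\mu(B_r(\x))\le Cr^{-2\nu}$, it follows that $f(\x)^2\le Cr^{2\nu}\mathcal E_{\bar\mu}(f)$. Thus $V_{\bar\mu}(\x)\asymp r^{2\nu}$, and \eqref{eq:sandwich} finishes the proof.
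\end{proof}

\section{Average Learning Curves}

The following covering lemma adapts an argument from facility location \cite{MP,BCIS}.

\begin{lemma}\label{lem:cover}
For every finite nonzero measure $\mu$, there is a finite set $Z\subset\R^d$ with
\[
|Z|\le4^\nu\int\rho_\mu^{2\nu}\dd\mu,\qquad
\min\{1,\operatorname{dist}(\y,Z)\}\le5\rho_\mu(\y)\quad\text{for all }\y\in\R^d,
\]
where $\operatorname{dist}(\y,\emptyset)=\infty$.
\end{lemma}

\begin{proof}
Write $r=\rho_\mu$. This function is bounded below by $\min\{1,\mu(\R^d)^{-1/(2\nu)}\}$. By \eqref{eq:mass} it is $1$-Lipschitz, and hence measurable. Call $\z$ \emph{stable} if $r(\z)<1$ and $r\ge r(\z)/2$ on the ball $B^{\z}=B_{r(\z)}(\z)$. For stable $\z$, \eqref{eq:mass} gives
\begin{equation}\label{eq:charge}
\int_{B^{\z}}r^{2\nu}\dd\mu\ge4^{-\nu}.
\end{equation}

Construct $Z$ greedily. At each step, the candidates are the stable points whose balls are disjoint from all balls already chosen. Choose a candidate whose radius is at most twice the infimum over the candidates. By \eqref{eq:charge}, the process stops, and $|Z|$ obeys the stated bound.

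The ball of any stable $\z'$ meets a chosen ball. Let $B^{\z}$ be the first such ball. Then $\z'$ was a candidate when $\z$ was chosen, so $r(\z)\le2r(\z')$ and $\|\z-\z'\|\le3r(\z')$.

Now let $r(\y)<1$. If $\y$ is not stable, move to a point of $B^{\y}$ with less than half its radius, and repeat. Since $r$ is bounded below, we reach a stable $\z'$ with $r(\z')\le r(\y)$ and $\|\z'-\y\|\le2r(\y)$. Hence $\operatorname{dist}(\y,Z)\le5r(\y)$. For $r(\y)=1$, the claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
The lower bound follows by integrating \eqref{eq:sandwich} and the inequality $V_{\bar\mu}\ge c\rho_{\bar\mu}^{2\nu}$.

For the upper bound, take the set $Z$ of Lemma~\ref{lem:cover} for $\bar\mu$. Let $H_0$ consist of all $f\in H^s$ whose derivatives of order below $\nu$ vanish on $Z$. This is a closed subspace of codimension at most $D|Z|$. Let $(e_l)$ be an orthonormal basis of $H_0$. By \eqref{eq:holder} and $\|f\|_\infty\le C\|f\|_s$,
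\[
\sum_le_l(\y)^2=\sup_{f\in H_0,\ \|f\|_s\le1}f(\y)^2\le C\min\{1,\operatorname{dist}(\y,Z)\}^{2\nu}\le C\rho_{\bar\mu}(\y)^{2\nu}.
\]
With $T=T_{\bar\mu}$, the operator $T(I+T)^{-1}$ is bounded above by both $I$ and $T$. We use the first bound on $H_0^\perp$ and the second on $H_0$:
\[
\int V_{\bar\mu}\dd\bar\mu=\operatorname{tr}\big(T(I+T)^{-1}\big)\le D|Z|+\int\sum_le_l^2\dd\bar\mu\le C\int\rho_{\bar\mu}^{2\nu}\dd\bar\mu .
\]
Dividing by $N/\sigma_n^2$ and applying \eqref{eq:sandwich} proves the theorem.
\end{proof}

\section{Clustered Training Data}\label{app:example}

In the example of Section~\ref{sec:eval}, $s=2$ and
\[
\mathcal E_\mu(f)=\|f\|_s^2+\frac{f(h)^2+f(h+h^2)^2}{2h^{9/2}}.
\]
Suppose that $\mathcal E_\mu(f)\le1$. Both sampled values are then at most $\sqrt2\,h^{9/4}$ in absolute value, and $\|f''\|_{L^2}\le1$. Comparing $f'(h)$ with the difference quotient gives $|f'(h)|\le2\sqrt2\,h^{1/4}+h$. Taylor's formula yields
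\[
|f(0)|\le|f(h)|+h|f'(h)|+h^{3/2}\le Ch^{5/4}.
\]
Conversely, let $f(y)=(y-h)\chi(y)$, where $\chi$ is a fixed smooth cutoff equal to one on $[-1,1]$. Then $f(0)^2=h^2$ and $\mathcal E_\mu(f)\le Ch^{-1/2}$. By \eqref{eq:var}, $\sigma_N^2(0)\asymp h^{5/2}$, and Theorem~\ref{thm:main} gives the last row of the table.

Every ball around $0$ that contains an input has radius at least $h$, and the ball of radius $h+h^2$ contains all inputs. This gives the first two rows. Weights that reproduce linear functions have sums $1+1/h$ and $-1/h$ over the two clusters. The best termwise remainder bound $(\sum_i|w_i|\,|x^{(i)}|^{3/2})^2+\sigma_n^2\|\bm w\|^2$ is therefore of order $h$, which is the third row. Finally, $\rho_\mu(0)=h$, so the bump function in Proposition~\ref{prop:radius} gives the order $h^3$ in the fourth row.

\end{document}
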